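# Rigidity of Outlier Removal under a Normal Quantile Check, with Applications to Inference in Robust Regressions

Claude

*Autonomous unpublished manuscript*

## Abstract

Call a subsample admissible if it retains a sufficiently large majority of the $n$ observations, its standardized least squares residuals are within squared Wasserstein distance $d$ of the normal law, and all deleted observations have large residuals. Suppose $d\ge1/n$ is polynomially small and the regressors satisfy a moment condition and a non-concentration condition. We prove that two admissible subsamples with comparable residual scales then differ in only $O(nd\log n)$ observations. The bound is deterministic and does not depend on how the subsamples were found.

The first application is to inference. With i.i.d. errors of arbitrary distribution, the probability that *any* admissible subsample gives a false rejection in the uncorrected $t$-test of a slope is asymptotically at most the nominal level. The regressors can be exogenous and of growing dimension, or predetermined with a convergent information matrix. When leverages are of order $1/n$, the requirement is $d=o\{n^{-1/2}(\log n)^{-3/2}\}$, and this rate is sharp. A version for random samples needs no regression model, but adds a check on the scale.

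The second application is to the choice of normality test. If deleted residuals exceed retained ones, passing the Shapiro–Wilk test at any fixed level is sufficient. Passing the Jarque–Bera, Kolmogorov–Smirnov, Cramér–von Mises and Anderson–Darling tests together is not.

## 1 Introduction

Applied researchers often delete outliers, check that the remaining residuals look normal, and then report least squares standard errors as if nothing had been deleted. Two asymptotic theories describe parts of this practice.

In the first, the errors are i.i.d. with a smooth density, and the algorithm and its cut-off are fixed in advance. The usual standard errors then need correction [15, 20, 23]. Using marked and weighted empirical processes, Berenguer-Rico and Nielsen [4, 5] show that the cumulant test for normality needs correction too. In the second theory, the outliers lie beyond the range of the good errors and their number is known. Least trimmed squares [19] then has standard least squares asymptotics [3, 6]. A normality statistic is suggested in [3] for estimating that number, and [14] choose a cut-off by comparing residuals with a reference law.

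The closest work on inference is by Chen and Bien [11]. They obtain exact selective tests when the errors are normal and the removal rule is described by quadratic inequalities. As they point out, removal by eye is outside that framework. Such discretion matters: it inflates rejection rates [2], and dropping a small fraction of a sample can reverse published conclusions [10].

This leaves open whether the normality test serves its purpose, which is to justify the inference that follows. An answer cannot assume normal errors, since the test would then be redundant. It should hold uniformly over error distributions, since pointwise asymptotics after a data-based decision can mislead [17]. It should also hold simultaneously over deletion rules, in the spirit of [7], since the rule is rarely specified.

We give such an answer. Non-normality is measured by the mean squared deviation of the normal quantile plot from the diagonal. This is the Wasserstein statistic of [13], which was combined with trimming in [1]. Under the conditions of Theorem 2.1, a small value of this statistic pins down the subsample, given the order of magnitude of its residual scale. We then show that, for i.i.d. errors, this subsample essentially consists of the observations whose errors fall in a non-random interval. Standard inference follows when

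$$
B_n=\ell_n\,n^{1/2}\,d\,(\log n)^{3/2}\to0, \tag{1.1}
$$

where $d$ is the tolerance for the quantile plot and $\ell_n^2/n$ is the largest leverage. The condition is sharp, including the logarithm, for $\ell_n$ of any order $n^\kappa$ with $0\le\kappa<1/2$.

The guarantee is asymptotic. It bounds the probability that the check is passed *and* a true hypothesis is rejected. It does not promise that some subsample will pass.

The rigidity theorem is in §2. Inference is treated in §3, and particular normality tests are compared in §4. The appendices contain the proofs.

## 2 Admissible Subsamples

### 2.1 Data and notation

The data are $(y_i,x_i)$ for $i=1,\dots,n$, where $x_i=(1,z_i')'$ is a $k$-vector. The regressor matrix $X$ has column space $V$. For $g\in\mathbb R^n$, write $\|g\|_p=(n^{-1}\sum_{i=1}^n|g_i|^p)^{1/p}$ and $\|g\|=\|g\|_2$. The vector $g_A$ equals $g$ on the index set $A$ and is zero elsewhere. The variable $Z$ is standard normal, with distribution function $\Phi$ and density $\varphi$.

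For a subsample $S$ of size $h$, let $X_S$ be its regressor matrix and $\hat\beta_S$ its least squares estimator. Define

$$
\hat\sigma_S^2=h^{-1}\sum_{i\in S}(y_i-x_i'\hat\beta_S)^2,\qquad r_i^S=\frac{y_i-x_i'\hat\beta_S}{\hat\sigma_S}\quad(i=1,\dots,n).
$$

Let $Q_S$ be the empirical quantile function of the retained residuals $(r_i^S)_{i\in S}$. Their squared Wasserstein distance from the normal law is

$$
D_S=\int_0^1\{Q_S(u)-\Phi^{-1}(u)\}^2du .
$$

Throughout, we fix constants $q>2$, $0<\gamma<1$, $0<\pi<1$ and $(1+\pi)/2<\lambda<1$. The tolerance $d=d_n$ and the associated threshold $c=c(d)$ satisfy

$$
n^{-1}\le d\le n^{-\gamma},\qquad \mathsf E(|Z|-c)_+^2=d. \tag{2.1}
$$

For instance, $c(0.01)\approx2.05$ and $c(0.001)\approx2.75$.

**Definition 2.1.** A subsample $S$ is *admissible*, written $S\in\mathcal A(d)$, if $\hat\sigma_S>0$ and

$$
|S|\ge\lambda n,\qquad D_S\le d,\qquad |r_i^S|\ge c\ \text{ for all } i\notin S .
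$$

These conditions can be checked from the data and $S$ alone. The family $\mathcal A(d)$ increases with $d$.

**Example 1.** Call $S$ *self-consistent* if $\min_{i\notin S}|r_i^S|\ge\max_{i\in S}|r_i^S|$. This covers least trimmed squares with any data-dependent coverage, the fixed points of its concentration steps, and the fixed points of iterated Huber-skip estimators. Since $D_S\ge\mathsf E(|Z|-\max_{i\in S}|r_i^S|)_+^2$, a self-consistent $S$ with $|S|\ge\lambda n$ and $D_S\le d$ is admissible.

**Example 2.** Self-consistency is not required. An investigator may keep some observations beyond $c$ and delete others, with a view to a preferred conclusion. The outcome is admissible whenever the final fit satisfies Definition 2.1.

### 2.2 Rigidity

**Assumption 2.1.** The matrix $X$ has rank $k$ and, for a constant $K\ge1$ and all $g\in V$:

(i) *moments:* $\|g\|_q\le K\|g\|$;

(ii) *non-concentration:* $\#\{i:|g_i|<\|g\|/K\}\le\pi n$.

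The leverage factor in (1.1) is

$$
\ell_n=\{n\max_ix_i'(X'X)^{-1}x_i\}^{1/2}=\sup_{0\ne g\in V}\frac{\max_i|g_i|}{\|g\|}.
$$

Part (i) gives $k\le\ell_n^2\le K^2n^{2/q}$. For a hypothesized value of $v'\beta$, the uncorrected $t$-statistic is

$$
t_S=\frac{v'\hat\beta_S-v'\beta}{\hat\sigma_S\{v'(X_S'X_S)^{-1}v\}^{1/2}} .
$$

**Theorem 2.1.** *There are $C,a,n_0>0$, depending only on $K,q,\gamma,\pi,\lambda$, with the following property. Consider any data set of size $n\ge n_0$ satisfying Assumption 2.1, and any $d$ satisfying (2.1). If $S,T\in\mathcal A(d)$ and $K^{-1}\le\hat\sigma_S/\hat\sigma_T\le K$, then*

*(a)* $|S\triangle T|\le Cnd\log n$;

*(b)* $|\hat\sigma_S/\hat\sigma_T-1|\le Cd(\log n)^2$;

*(c)* $\{(\hat\beta_S-\hat\beta_T)'X'X(\hat\beta_S-\hat\beta_T)\}^{1/2}/\hat\sigma_T\le CB_n$;

*(d)* $|t_S-t_T|\le CB_n+Cn^{-a}|t_T|$ *for every $v\ne0$ and every hypothesized value.*

For small tolerances, marked and weighted sums of residuals of the kind studied in [4] are also insensitive to the choice of subsample.

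**Corollary 2.2.** *In Theorem 2.1, suppose $d\le n^{-1}(\log n)^K$. Let the weights satisfy $\|w\|_q\le K$, and let the differentiable mark $m$ satisfy $|m(u)|+|\dot m(u)|\le K(1+|u|)^K$. Then*

$$
n^{-1/2}\Big|\sum_{i\in S}w_im(r_i^S)-\sum_{i\in T}w_im(r_i^T)\Big|\le Cn^{-a}.
$$

**Remark 1.** Conditions like Assumption 2.1(ii) are studied for stationary, trending and random walk regressors in [16]. For continuously distributed regressors $\pi$ can be small, so any $\lambda>1/2$ is allowed. A dummy for two equal groups has $\pi=1/2$ and needs $\lambda>3/4$. Part (i) concerns all rows of $X$, so it excludes extreme leverage points.

**Remark 2.** The dimension may grow. For i.i.d. standard normal $z_i$ and $k\le n^{2/q}$, Assumption 2.1 holds with probability tending to one. Part (i) follows from standard bounds for the $\ell_2\to\ell_q$ norm and smallest singular value of a Gaussian matrix. Part (ii) follows from the Vapnik–Chervonenkis inequality for slabs. Taking $q$ near 2 allows $k=n^{1-\epsilon}$ for any $\epsilon>0$.

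## 3 Inference after Outlier Removal

All distributions below may vary with $n$, unless stated otherwise. A maximum over an empty family is zero. The critical value $z_\alpha$ solves $\mathsf P(|Z|>z_\alpha)=\alpha$ for a fixed $0<\alpha<1$.

### 3.1 Regression with an arbitrary error distribution

Let $y_i=x_i'\beta+\varepsilon_i$. We use the martingale structure of [4], but assume no density, symmetry or moments for the errors. Only the slopes are then identified.

**Assumption 3.1.** For a filtration $\mathcal F_i$:

(i) *errors:* $x_i$ is $\mathcal F_{i-1}$-measurable, while $\varepsilon_i$ is $\mathcal F_i$-measurable, is independent of $\mathcal F_{i-1}$, and has an arbitrary law $\mathsf F_n$;

(ii) *design:* for each $\epsilon>0$ there is a $K$ such that Assumption 2.1 holds with probability at least $1-\epsilon$ for large $n$;

(iii) *dependence:* either (a) $X$ is $\mathcal F_0$-measurable, and $k$ may grow; or (b) $k$ is fixed, and $N'X'XN$ and its inverse are $O_{\mathsf P}(1)$ for some non-random matrices $N$.

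**Theorem 3.1.** *Let Assumption 3.1 and (2.1) hold. There are non-random intervals $I_n$ such that, with $T=\{i:\varepsilon_i\in I_n\}$, the bounds (a)–(c) of Theorem 2.1 hold simultaneously for all $S\in\mathcal A(d)$, with $C$ replaced by $O_{\mathsf P}(1)$.*

*Suppose also that $B_n\to0$ in probability and, in case (iii)(b), that $N'X'XN\to I_k$ in probability. Let $v\ne0$ be non-random with first coordinate zero. Then $\max_{S\in\mathcal A(d)}|t_S-t_T|=o_{\mathsf P}(1)$ and*

$$
\limsup_{n\to\infty}\mathsf P\{\,|t_S|>z_\alpha\text{ for some }S\in\mathcal A(d)\,\}\le\alpha. \tag{3.1}
$$

No condition on the residual scale is needed here. Since the sequence $\mathsf F_n$ is arbitrary, (3.1) is uniform over all error laws when the regressors are exogenous. With lagged dependent variables, Assumption 3.1(ii, iii) restricts regressors and errors jointly.

The next example uses the following fact from [9]. If $\Phi_h$ is the empirical law of $h$ independent standard normal variables and $W_2$ is the Wasserstein distance, then

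$$
\mathsf E\,W_2^2(\Phi_h,\Phi)=O(h^{-1}\log\log h). \tag{3.2}
$$

**Example 3.** *Admissible subsamples exist under contamination.* Let $X$ be exogenous and satisfy Assumption 3.1(ii). Let $\mathsf F_n=p\,\mathsf N(0,\sigma^2)+(1-p)\mathsf Q_n$, where $p>\lambda$ and $\mathsf Q_n$ is any law on $\{|u|\ge(c+1)\sigma\}$. Suppose $nd/\log\log n\to\infty$, and let $G$ index the normal errors.

Then $\max_i|x_i'(\hat\beta_G-\beta)|=o_{\mathsf P}(\sigma)$ and $\hat\sigma_G/\sigma=1+o_{\mathsf P}(1/c)$. For fixed $k$, residuals and errors differ by $O_{\mathsf P}(\sigma n^{-1/2})$ in root mean square. Hence (3.2) gives $\mathsf P\{G\in\mathcal A(d)\}\to1$.

The same conclusion holds for the Gaussian designs of Remark 2. By rotation invariance, their standardized residuals are distributed exactly as a standardized normal sample.

### 3.2 Random samples without a regression model

We next allow heteroskedasticity, non-linearity and contamination that depends on the regressors. To exclude fits of much too large a scale, we add one observable check. Let $\hat\sigma_{LMS}$ be the minimum over $b$ of the $\lceil n/2\rceil$th smallest value of $|y_i-x_i'b|$; see [19]. For a fixed $K$, put

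$$
\mathcal A^*(d)=\{S\in\mathcal A(d):\hat\sigma_S\le K\hat\sigma_{LMS}\}.
$$

**Assumption 3.2.** The pairs $(y_i,x_i)$ are i.i.d. The law of $x_i$ does not depend on $n$, has moments of all orders, and satisfies $\mathsf P(x_i'\theta=0)<\pi$ for all $\theta\ne0$. The conditional law of $y_i$ given $x_i$ is arbitrary.

**Theorem 3.2.** *Let Assumption 3.2 and (2.1) hold with $\gamma>1/2$. There are non-random $b_n,s_n$ such that, with $T=\{i:|y_i-x_i'b_n|\le s_n\}$, the bounds (a)–(c) of Theorem 2.1 hold simultaneously for all $S\in\mathcal A^*(d)$, with $C$ replaced by $O_{\mathsf P}(1)$.*

*Let $\beta_n$ minimize $\mathsf E(y_i-x_i'\beta)^21_{(i\in T)}$. For a fixed $v\neq0$, let $t_S^*$ be $v'(\hat\beta_S-\beta_n)$ divided by its Eicker–White standard error computed on $S$. Then*

$$
\limsup_{n\to\infty}\mathsf P\{\,|t^*_S|>z_\alpha\text{ for some }S\in\mathcal A^*(d)\,\}\le\alpha .
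$$

Thus all these subsamples estimate the regression coefficient of one non-random subpopulation.

**Remark 3.** Suppose a share $p\ge\lambda$ of the population follows $y=x'\beta+\sigma Z$, with $Z$ independent of $x$, and the rest satisfies $|y-x'\beta|\ge c\sigma$. The two groups may have different regressor distributions. If $K\ge1/(\lambda-1/2)$, then $(\beta,\sigma)$ meets the conditions used to choose the band in §B.4. We may therefore take $\beta_n=\beta$.

### 3.3 Sharpness

**Theorem 3.3.** *Let $0\le\kappa<1/2$ and $3/4<\lambda<1$. There is an exogenous design with $k=2$ and $\ell_n$ of exact order $n^\kappa$ in probability, satisfying Assumption 3.1(ii) for some $q>2$ and $\pi<2\lambda-1$, with the following properties. Let $d$ satisfy (2.1), and put $\tau_n=n^{1/2+\kappa}d(\log n)^{3/2}$.*

*(a) For the slope, (3.1) holds for every sequence $\mathsf F_n$ if and only if $\tau_n\to0$.*

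*(b) If $\tau_n\to\infty$, there are laws $\mathsf F_n$ and a subsample $S$ such that $t_S\to\infty$ in probability, while $S$ is admissible and self-consistent with probability tending to one.*

The least favourable laws are normal in the centre, with an atom at each edge. Retained and deleted observations in the same atom have identical errors, so a slight tilt of the fit sorts them by their regressors. The retained observations then sustain that tilt.

## 4 Which Normality Tests Justify Standard Inference?

### 4.1 Correlation tests

The Shapiro–Wilk and Shapiro–Francia statistics $W$ are squared correlations between the ordered sample and fixed scores. We apply them to the $h$ retained residuals, using the ordinary critical values for an i.i.d. normal sample of size $h$. For such a sample, the limit theorems in [12, 18, 22] give

$$
h(1-W)=O_{\mathsf P}(\log\log h). \tag{4.1}
$$

**Theorem 4.1.** *Fix a level in $(0,1)$. There is a $C$ such that, for large $n$, every self-consistent $S$ with $|S|\ge\lambda n$ that passes either test belongs to $\mathcal A(Cn^{-1}\log\log n)$.*

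For this tolerance, $B_n\to0$ follows from Assumption 2.1(i). In the setting of Theorem 3.1, an investigator may therefore search over all self-consistent subsamples of size at least $\lambda n$, and report the most significant one that passes the Shapiro–Wilk test. The probability of a false rejection remains asymptotically at most $\alpha$. Each subsample that passes differs from $T$ in $O_{\mathsf P}(\log n\log\log n)$ observations.

### 4.2 Cumulant and distribution function tests

In this and the next subsection, $k=2$ and the $z_i$ are i.i.d. symmetric signs, independent of the errors. This is the two-sample problem, and $t_S$ tests the true slope.

**Theorem 4.2.** *There are error laws $\mathsf F_n$ and a subsample $S$, self-consistent with probability tending to one, such that $|S|/n\to1$ and $t_S\to\infty$ in probability. Moreover, the Jarque–Bera, Kolmogorov–Smirnov, Cramér–von Mises and Anderson–Darling statistics of $(r_i^S)_{i\in S}$ can be jointly coupled, with error $o_{\mathsf P}(1)$, to those of a standardized i.i.d. normal sample of size $|S|$.*

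All four tests thus behave asymptotically as under normality, while the true slope is rejected with probability tending to one.

### 4.3 A fixed cut-off

Finally, consider the corrected cumulant test of [4] at a fixed cut-off $c_0>0$. Let $\tau_j^0=\mathsf EZ^j1_{(|Z|\le c_0)}$. The corrected scale and sample moments are

$$
\tilde\sigma_S=(\tau_0^0/\tau_2^0)^{1/2}\hat\sigma_S,\qquad \hat\mu_j=h^{-1}\sum_{i\in S}\{(y_i-x_i'\hat\beta_S)/\tilde\sigma_S\}^j .
$$

The test accepts when $M_n=n^{1/2}(\hat\mu_3,\ \hat\mu_4-\tau^0_4/\tau^0_0)$ lies in a fixed neighbourhood of zero.

**Theorem 4.3.** *For each $c_0>0$, there are error laws $\mathsf F_n$ and a subsample $S$ such that $S=\{i:|y_i-x_i'\hat\beta_S|\le c_0\tilde\sigma_S\}$ with probability tending to one, $M_n$ has a centred normal limit, and $t_S\to\infty$ in probability.*

The corrected test then accepts with probability bounded away from zero. No constant correction to the standard error restores uniform validity.

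## A Proof of the Rigidity Results

### A.1 Setup

Fix $\lambda'$ with $(1+\pi)/2<\lambda'<\lambda$, and put $\omega=1/2-1/q$. We write $C$ for a constant, and $\eta_n$ for a non-random sequence that is $O(n^{-a})$ for some $a>0$. Both may change from line to line. They may depend on $K$ and the other fixed constants, but not on the data or error law. In particular, $\eta_n$ absorbs powers of $\log n$. We take $n$ large throughout.

Mills' ratio applied to (2.1) gives

$$
1-\Phi(c)\sim dc^2/4,\qquad c^2\sim2\log(1/d),\qquad \gamma\log n\le c^2\le3\log n. \tag{A.1}
$$

For $g\in V$, Hölder's inequality and the two parts of Assumption 2.1 give

$$
\|g_A\|\le K(|A|/n)^\omega\|g\|,\qquad\quad \|g\|\le C\|g_A\|\ \text{ if }|A|\ge(2\lambda'-1)n. \tag{A.2}
$$

The second bound uses $2\lambda'-1>\pi$.

Put $L=c/5$. Let $\psi$ be the odd function that equals $u$ on $[0,L]$, equals $2L-u$ on $[L,2L]$, and vanishes beyond $2L$.

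### A.2 Preliminary lemma

**Lemma A.1.** *Let $S\in\mathcal A(d)$ and $r=r^S$. Then:*

*(a)* $n^{-1}\sum_{i\in S}r_i^21_{(|r_i|>c-3/c)}\le Cdc^4$;

*(b)* $n^{-1}\sum_{i\in S}r_i^21_{(|r_i|>\rho c)}\le\eta_n$ *for each fixed $\rho>0$, with exponent depending only on $\rho,\gamma$;*

*(c)* $|n^{-1}\sum_{i=1}^n1_{(r_i\in I)}-(h/n)\mathsf P(Z\in I)|\le Cd^{1/3}$ *for all intervals $I\subset(-c,c)$;*

*(d)* $|n^{-1}\sum_{i=1}^ng_i\psi(r_i)|\le\eta_n\|g\|$ *for $g\in V$, with exponent depending only on $\gamma$.*

**Proof.** Couple a variable $R$, having the empirical law of the retained residuals, with $Z$ so that $\mathsf E(R-Z)^2\le d$. For $t>s>0$, use

$$
R^2\le2(R-Z)^2+2Z^2,\qquad Z^21_{(|R|>t)}\le Z^21_{(|Z|>s)}+s^21_{(|R-Z|>t-s)}
$$

to get

$$
\mathsf ER^21_{(|R|>t)}\le2d+2\mathsf EZ^21_{(|Z|>s)}+2s^2d/(t-s)^2 .
$$

For (a), take $t=c-3/c$ and $s=c-4/c$. Then $\mathsf EZ^21_{(|Z|>s)}\le Cc^2\{1-\Phi(c)\}$, and (A.1) applies. For (b), take $t=\rho c$ and $s=t/2$.

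For (c), note that $\mathsf P(|R-Z|>d^{1/3})\le d^{1/3}$ and that no deleted residual lies in $(-c,c)$.

For (d), $\psi(r_i)$ vanishes outside $S$, and $\sum_Sg_ir_i=0$. The sum therefore equals $n^{-1}\sum_Sg_i\{\psi(r_i)-r_i\}$. Apply $|\psi(u)-u|\le|u|1_{(|u|>L)}$, the Cauchy–Schwarz inequality and (b). □

### A.3 Comparing two subsamples

The comparison is needed for a slightly larger class than $\mathcal A(d)$. Call $T$ *regular* if $\hat\sigma_T>0$ and:

- (R1) $|T|\ge\lambda'n$;
- (R2) $|r_i^T|\ge c-2/c$ for $i\notin T$;
- (R3) $n^{-1}\sum_{i\in T}(r_i^T)^21_{\{|r_i^T|>c-1/(2c)\}}\le Cdc^4$;
- (R4) $n^{-1}\sum_{i\in T}(r_i^T)^21_{(|r_i^T|>\rho c)}\le\eta_n$ for each fixed $\rho>0$, where $\eta_n$ may depend on $\rho$.

By Lemma A.1, admissible subsamples are regular. Theorem 2.1 is therefore a special case of the next lemma.

**Lemma A.2.** *The conclusions of Theorem 2.1 hold when $S$ is admissible and $T$ is regular, under the same design and scale conditions.*

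**Proof.** Rescale so that $\hat\sigma_T=1$, and put $s=\hat\sigma_S$ and $A=S\triangle T$. Define

$$
u=y-X\hat\beta_S=sr^S,\qquad e=y-X\hat\beta_T=r^T,\qquad\Delta=e-u\in V .
$$

For $i\in A$, let $o_i$ be the residual from the fit that retains $i$. Thus $o_i=u_i$ on $S\setminus T$, and $o_i=e_i$ on $T\setminus S$. On $A$, both $|u_i|$ and $|e_i|$ are at most $|o_i|+|\Delta_i|$.

1. *Basic inequalities.* The normal equations give $\sum_T\Delta_ie_i=\sum_S\Delta_iu_i=0$. Hence

$$
\sum_T\Delta_i^2=\sum_{S\setminus T}\Delta_iu_i-\sum_{T\setminus S}\Delta_iu_i .
$$

By (A.2),

$$
\|\Delta\|^2\le Cn^{-1}\sum_A|\Delta_iu_i|,\qquad\text{and so}\qquad\|\Delta\|\le C(|A|/n)^\omega\|u_A\|. \tag{A.3}
$$

Also, $\|u_T\|^2=|T|/n+\|\Delta_T\|^2$ and $\|u_S\|^2=s^2|S|/n$. Therefore

$$
|s^2-1|\le C(|A|/n+\|u_A\|^2+\|\Delta\|^2). \tag{A.4}
$$

2. *Boundedness.* Since $|S\cap T|\ge(2\lambda'-1)n$, (A.2) gives $\|\Delta\|\le C(\|u_S\|+\|e_T\|)\le C$.

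3. *A coarse comparison.* For $i\in A$, the residual from the fit that deletes $i$ is at least $c/(2K)$ in absolute value. Let $U=\{i\in A:|o_i|>c/(4K)\}$. Property (R4) for $S$ and $T$ gives $\|o_U\|^2+|U|/n\le\eta_n$. On $A\setminus U$ we have $|\Delta_i|\ge c/(4K)\ge|o_i|$. Thus

$$
|A|/n\le\eta_n+C\|\Delta\|^2/c^2,\qquad\|u_A\|\le\eta_n+2\|\Delta\| .
$$

Item 2 and $c\to\infty$ show that $|A|/n\to0$. Insert the second bound in (A.3) and absorb $\|\Delta\|$ on the left. This gives $\|\Delta\|\le\eta_n$. It follows that $|A|/n\le\eta_n$ and, by (A.4), $|s-1|\le\eta_n$.

4. *A fine comparison.* Define the edge set

$$
E=\{i\in S\setminus T:|r_i^S|>c-3/c\}\cup\{i\in T\setminus S:|r_i^T|>c-1/(2c)\}.
$$

Lemma A.1(a) and (R3) give $\|o_E\|^2\le Cdc^4$, and hence $|E|/n\le Cdc^2$.

Consider $i\in A\setminus E$. If $i\in S$, then $|u_i|\le c-3/c+\eta_n$ and $|e_i|\ge c-2/c$. If $i\in T$, then $|e_i|\le c-1/(2c)$ and $|u_i|\ge c-\eta_n$. In both cases $|\Delta_i|\ge1/(4c)$ and $|o_i|\le c\le4c^2|\Delta_i|$. Consequently,

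$$
|A|/n\le|E|/n+16c^2\|\Delta\|^2,\qquad \max(\|u_A\|,\|e_A\|)\le\|o_E\|+5c^2\|\Delta\| .
$$

By item 3, $c^2(|A|/n)^\omega\le\eta_n$. A second absorption in (A.3) gives $\|\Delta\|^2\le\eta_nd$. Therefore

$$
|A|/n\le Cdc^2,\qquad\|u_A\|^2+\|e_A\|^2\le Cdc^4. \tag{A.5}
$$

Together with (A.1) and (A.4), this proves (a) and (b).

5. *Estimators and $t$-statistics.* Use $\max_i|\Delta_i|\le\ell_n\|\Delta\|$ in the first inequality of (A.3). This gives

$$
\|\Delta\|\le C\ell_n(|A|/n)^{1/2}\|u_A\|\le C\ell_ndc^3,
$$

which is (c).

For $g\in V$, (A.2) gives $|\|g_S\|^2-\|g_T\|^2|\le\|g_A\|^2\le\eta_n\|g_T\|^2$. The ratio of the two standard errors is thus $1+O(\eta_n)$, uniformly in $v$. Since $(X'X)^{-1}\le(X_T'X_T)^{-1}$, part (c) bounds $|v'(\hat\beta_S-\hat\beta_T)|$ by $CB_n$ times the standard error on $T$. This proves (d). □

**Proof of Corollary 2.2.** Let $P_n$ denote a constant times a power of $\log n$. By Lemma A.1(a), all retained standardized residuals are bounded by $P_n$. Also $|S\triangle T|\le P_n$ and $\max_i|w_i|\le Kn^{1/q}$. The indices in $S\triangle T$ therefore contribute at most $n^{1/q}P_n$ to the difference of the sums.

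Theorem 2.1(b, c) gives $\|(r^S-r^T)_{S\cap T}\|\le n^{1/q-1}P_n$. By the mean value theorem and the Cauchy–Schwarz inequality, the common indices also contribute at most $n^{1/q}P_n$. The result follows since $q>2$. □

## B Proof of the Inference Results

In §§B.2–B.3 we work on the event that Assumption 2.1 holds and the eigenvalues of $N'X'XN$ lie in $[1/K,K]$. In case (iii)(a), we condition on $\mathcal F_0$ and take $N=(X'X)^{-1/2}$. It suffices to show that exceptional probabilities on this event vanish for each fixed $K$.

### B.1 Normal cores

Put $c^\circ=c-1/c$. A variable $e$ has a *normal core* if, for some $p\in[\lambda,1]$,

$$
|\mathsf P(e\in I)-p\,\mathsf P(Z\in I)|\le n^{-a_0}\quad\text{for all intervals }I\subset[-c^\circ,c^\circ]. \tag{B.1}
$$

The exponent $a_0>0$ will be chosen to depend only on $q,\gamma$. Integration by parts and (A.1) give

$$
\mathsf Ee^j1_{(|e|\le c^\circ)}=p\,\mathsf EZ^j+O(\eta_n)\quad(j=0,1,2),\qquad\mathsf P(\rho c<|e|\le c^\circ)\le\eta_n \tag{B.2}
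$$

for each fixed $\rho>0$.

**Lemma B.1.** *Let $b$ and $s>0$ be non-random, and suppose the variables $e_i=(y_i-x_i'b)/s$ are i.i.d. with a normal core. Put $T=\{i:|e_i|\le c^\circ\}$. With probability tending to one, $|T|\ge\lambda'n$ and the condition*

$$
\max_i|x_i'(\hat\beta_T-b)|/s\le\eta_n \tag{B.3}
$$

*implies that $T$ is regular and $\hat\sigma_T/s=1+O(\eta_n)$.*

**Proof.** By the Dvoretzky–Kiefer–Wolfowitz inequality, (B.2) holds for the empirical law of the $e_i$ with probability tending to one. This gives (R1). With (B.3), it also gives $\hat\sigma_T/s=1+O(\eta_n)$, and so $r_i^T=e_i\{1+O(\eta_n)\}+O(\eta_n)$ for all $i$. Hence (R2) holds, the sum in (R3) is zero, and (R4) follows from the last bound in (B.2). □

### B.2 A weighted empirical process bound

**Lemma B.2.** *Let Assumption 3.1 hold and put $\delta=n^{-\omega/8}$. Outside an event of vanishing probability,*

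$$
\Big|n^{-1}\sum_{i=1}^n\Big\{f(g_i,\varepsilon_i)-\int f(g_i,u)\,d\mathsf F_n(u)\Big\}\Big|\le C\delta .
$$

*This holds simultaneously for all $g\in V$ with $\|g\|\le\log n$, and all continuous $f$ that are bounded by one, are 1-Lipschitz in the first argument, and have total variation at most one in the second.*

**Proof.**

1. *A finite family.* Write $g(\theta)=n^{1/2}XN\theta$, so the relevant $\theta$ satisfy $|\theta|\le K^{1/2}\log n$. Take a $1/n$-net of this ball with at most $n^{2k}$ points. Cover $[-1/\delta,1/\delta]$ by at most $C\delta^{-2}$ disjoint cells of length $\delta$. For each net point and cell, the indicator $w_i$ that $g_i(\theta)$ lies in the cell is $\mathcal F_{i-1}$-measurable.

2. *The martingale bound.* Let $H$ be an open or closed left half-line ending at a quantile $\mathsf F_n^{-1}(j/n)$, where $1\le j<n$. Azuma's inequality gives

$$
\mathsf P\Big[\Big|n^{-1}\sum_iw_i\{1_{(\varepsilon_i\in H)}-\mathsf F_n(H)\}\Big|>\delta^4\Big]\le2\exp(-n^{1-\omega}/2).
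$$

Since $k\le K^2n^{1-2\omega}$, the union bound over net points, cells and half-lines tends to zero. Bracketing extends the bound to all left half-lines, with $\delta^4+1/n$ in place of $\delta^4$.

3. *Approximation.* Replace $g$ by its net approximation, and then each coordinate by the midpoint of its cell. The fraction of coordinates outside the cells is at most $\delta^2(1+\log n)^2$. The total approximation error is therefore $O(\delta)$. Integration by parts in the second argument bounds the contribution of each cell by $\delta^4+1/n$. Summing over the cells gives $O(\delta^2)$. □

### B.3 Proof of Theorem 3.1

Work on the event of Lemma B.2. We also require the empirical distribution function of the errors to be uniformly within $n^{-1/3}$ of $\mathsf F_n$. This has probability tending to one, whatever $\mathsf F_n$ is.

Items 1–4 hold simultaneously for all $S\in\mathcal A(d)$. Write $r=r^S$, $\hat\sigma=\hat\sigma_S$ and $b=X(\hat\beta_S-\beta)$, so that $\varepsilon_i=b_i+\hat\sigma r_i$.

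1. *The fit is bounded.* Let $J$ be a shortest closed interval with $\mathsf F_n(J)\ge\lambda'$. Denote its centre by $m_J$ and its length by $s_J$. At least $(2\lambda'-1)n$ indices in $S$ have $\varepsilon_i\in J$. Since $V$ contains the constants, (A.2) gives $\|b-m_J\|\le C(\hat\sigma+s_J)$.

2. *The scale does not collapse.* Let $M^{-2}=(\lambda-\lambda')/2$. By Chebyshev's inequality, at least $(\lambda+\lambda')n/2$ indices have $|r_i|\le M$.

Suppose $s_J>8M\hat\sigma$. Let $\chi$ be the trapezoid that equals one on $[-1/8,1/8]$ and vanishes outside $[-1/4,1/4]$. Apply Lemma B.2 to $g=(b-m_J)/s_J$ and a constant multiple of $f(t,u)=\chi\{(u-m_J)/s_J-t\}$. The average of $f(g_i,\varepsilon_i)$ is at least $(\lambda+\lambda')/2$. Each integral is at most the mass of an interval of length $s_J/2$, which is below $\lambda'$. This is a contradiction.

Hence $\|b-m_J\|\le C\hat\sigma$. Put $\hat\mu=n^{-1}\sum_ib_i$ and redefine $g=(b-\hat\mu)/\hat\sigma$. Then

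$$
g\in V,\qquad\sum_ig_i=0,\qquad\|g\|\le C,\qquad(\varepsilon_i-\hat\mu)/\hat\sigma=r_i+g_i .
$$

3. *The slopes are consistent.* Let $Y=(\varepsilon-\hat\mu)/\hat\sigma$, where $\varepsilon\sim\mathsf F_n$ and the estimates are held fixed. Only a fraction $o(1)$ of the indices have $|g_i|>L/4$, and only a fraction $o(1)$ are retained with $|r_i|>L/4$. Deleted indices have $|r_i|\ge5L$. Therefore

$$
\mathsf P(|Y|\le L/2)\ge\lambda-o(1),\qquad\mathsf P(L/2<|Y|\le3L)=o(1).
$$

The function $\Psi(t)=\mathsf E\psi(Y-t)$ is 1-Lipschitz. Since $\lambda>1/2$, the last display gives $t\{\Psi(0)-\Psi(t)\}\ge t^2/2$ for $|t|\le L/2$. For other $t$, this expression is at least $-t^2$. Assumption 2.1(i) gives

$$
n^{-1}\sum_ig_i^21_{(|g_i|>L/2)}\le(2/L)^{q-2}K^q\|g\|^q=o(1)\|g\|^2 .
$$

Using $\sum_ig_i=0$, we obtain

$$
-n^{-1}\sum_ig_i\Psi(g_i)\ge\|g\|^2/4. \tag{B.4}
$$

Let $[t]$ denote $t$ clipped to $[-\delta^{-1/2},\delta^{-1/2}]$, and put $f(t,u)=[t]\,\psi\{(u-\hat\mu)/\hat\sigma-t\}$. Its supremum, Lipschitz constant in $t$ and variation in $u$ are $O(L\delta^{-1/2})$. Removing the clipping changes either average in Lemma B.2 by at most $L\delta^{1/2}\|g\|^2$. Thus

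$$
\Big|n^{-1}\sum_ig_i\{\psi(r_i)-\Psi(g_i)\}\Big|\le CL\delta^{1/2}.
$$

Combining this with (B.4) and Lemma A.1(d) gives $\|g\|\le\eta_n$, with exponent depending only on $q,\gamma$.

4. *The error law has a normal core.* By Markov's inequality, $|g_i|\le\eta_n^{1/2}$ for all but a fraction $\eta_n$ of the indices. Apply Lemma A.1(c) to intervals enlarged or shrunk by $\eta_n^{1/2}$, and then use the bound on the empirical distribution of the errors. This shows that $Y$ satisfies (B.1) with $p=h/n$, for a sufficiently small $a_0=a_0(q,\gamma)$.

5. *The non-random interval.* Suppose no pair $(\mu,\sigma)$ gives $(\varepsilon-\mu)/\sigma$ a normal core. By item 4, $\mathcal A(d)$ is then empty outside an event of vanishing probability, and any $I_n$ will do. Splitting into subsequences, we may assume that such a pair exists. Fix one, and put

$$
I_n=[\mu-c^\circ\sigma,\ \mu+c^\circ\sigma],\qquad e_i=(\varepsilon_i-\mu)/\sigma .
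$$

Any two such pairs have comparable scales. To see this, choose $M'$ with $\lambda\mathsf P(|Z|\le M')>\lambda'$. The intervals $\mu_j\pm M'\sigma_j$, for $j=1,2$, both have mass above $1/2$, so they intersect. If $\sigma_2\le\sigma_1$, the second lies within $\mu_1\pm3M'\sigma_1$. Then (B.1) gives $1/2\le2M'\varphi(0)\sigma_2/\sigma_1+n^{-a_0}$. In particular, $C^{-1}\le\hat\sigma_S/\sigma\le C$ for every admissible $S$.

6. *The subsample $T$ is regular.* Let $\nu=\mathsf E(e_i\mid|e_i|\le c^\circ)$, which is $O(\eta_n)$ by (B.2). The variables $\xi_i=(e_i-\nu)1_{(i\in T)}$ are martingale differences bounded by $2c$. With $\iota$ the first unit vector,

$$
\hat\beta_T-\beta-(\mu+\sigma\nu)\iota=\sigma(X_T'X_T)^{-1}\sum_ix_i\xi_i. \tag{B.5}
$$

With probability tending to one, $|T|\ge\lambda'n$, and then $X_T'X_T\ge X'X/C$ by (A.2).

In case (iii)(a), condition on $X$ and $T$. The $\xi_i$ with $i\in T$ are then i.i.d. and centred. Their coefficients in $x_j'(X_T'X_T)^{-1}\sum_ix_i\xi_i$ have sum of squares $x_j'(X_T'X_T)^{-1}x_j\le Cn^{-2\omega}$. By Hoeffding's inequality, all $n$ such sums are at most $n^{-\omega/2}$ in absolute value, with probability tending to one.

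In case (iii)(b), stop the martingale $\sum_iN'x_i\xi_i$ just before $\sum_i|N'x_i|^2$ exceeds $kK$. Chebyshev's inequality shows that it is $O_{\mathsf P}(c)$. Since $\max_j|N'x_j|\le Cn^{-\omega}$, the same bound follows.

Thus (B.3) holds with $\beta+\mu\iota$ and $\sigma$ in place of $b$ and $s$. Lemmas B.1 and A.2, together with item 5, prove the first assertion.

7. *Asymptotic normality.* We have $\hat\sigma_T/\sigma\to1$ in probability, $\mathsf{Var}(e_i\mid|e_i|\le c^\circ)\to1$, and $v'\iota=0$.

In case (iii)(a), the standardized sum obtained from (B.5) has conditionally independent terms bounded by $Ccn^{-\omega}$. Lindeberg's theorem gives $t_T\to\mathsf N(0,1)$ in distribution.

In case (iii)(b), the martingale $\sum_iN'x_i\xi_i$ has increments bounded by $2c\max_i|N'x_i|=o_{\mathsf P}(1)$. Its predictable variation is $pI_k+o_{\mathsf P}(1)$. Each entry of the martingale $\sum_iN'x_ix_i'N\{1_{(i\in T)}-\mathsf P(i\in T)\}$ has predictable variation at most $\sum_i|N'x_i|^4=o_{\mathsf P}(1)$. Hence $N'X_T'X_TN=pI_k+o_{\mathsf P}(1)$. The martingale central limit theorem again gives $t_T\to\mathsf N(0,1)$.

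Conclusion (d) of Lemma A.2 now gives $\max_S|t_S-t_T|=o_{\mathsf P}(1)$, and (3.1) follows. □

### B.4 Proof of Theorem 3.2

Constants may now depend on the law of $x$.

1. *The design.* By compactness and Fatou's lemma, there is a $\delta_0>0$ such that

$$
\sup_{|\theta|=1}\mathsf P(|x'\theta|\le\delta_0)<\pi. \tag{B.6}
$$

Indicators of half-spaces in $(y,x)$, and their products with a coordinate of $x$, form VC-subgraph classes with square integrable envelopes. Their empirical means are therefore uniformly within $O_{\mathsf P}(n^{-1/2})$ of their expectations, whatever the conditional law of $y$ [21, Theorem 2.14.1].

Together with (B.6) and the moment conditions, this gives Assumption 2.1, for some fixed constant, with probability tending to one. Moreover, $\max_i|x_i|$ and $\ell_n$ are $o_{\mathsf P}(n^a)$ for every $a>0$. Since $\gamma>1/2$, we have $B_n=O_{\mathsf P}(\eta_n)$.

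2. *The non-random band.* Apply the uniform bound in item 1 to Lemma A.1(c, d) and the scale check. For part (d), write $\psi$ as an integral of indicators, with total variation $4L$.

It follows that, for a small $a_0>0$ and with probability tending to one, each $S\in\mathcal A^*(d)$ yields a pair $(b,s)=(\hat\beta_S,\hat\sigma_S)$ with three population properties. The variable $e=(y-x'b)/s$ has a normal core, and

$$
|\mathsf Ex\psi(e)|\le n^{-a_0},\qquad\sup_{\theta}\mathsf P(|y-x'\theta|<s/K)\le1/2+n^{-a_0}. \tag{B.7}
$$

If no pair has these properties, $\mathcal A^*(d)$ is empty with probability tending to one. Otherwise, fix such a pair and put $b_n=b$ and $s_n=c^\circ s$.

3. *The subsample $T$ is regular.* By (B.2), (B.7) and the Cauchy–Schwarz inequality, $|\mathsf Exe1_{(|e|\le c^\circ)}|\le\eta_n$. By (B.6), the eigenvalues of $\Sigma_n=\mathsf Exx'1_{(|e|\le c^\circ)}$ lie in $[1/C,C]$. Thus $|\beta_n-b|/s\le\eta_n$.

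Put $\xi_i=s^{-1}(y_i-x_i'\beta_n)1_{(i\in T)}$. Then $\mathsf Ex_i\xi_i=0$, $|\xi_i|\le c+|x_i|$, and

$$
(\hat\beta_T-\beta_n)/s=(X_T'X_T)^{-1}\sum_ix_i\xi_i=O_{\mathsf P}(cn^{-1/2}).
$$

So (B.3) holds with probability tending to one, and Lemma B.1 applies.

4. *The scales are comparable.* With $M$ as in §B.3, each admissible fit has more than $\lambda'n$ residuals within $M\hat\sigma_S$ of zero. By (B.7) and item 1, $M\hat\sigma_S\ge s/K$. Conversely, more than half of the $|e_i|$ are at most $M'$, so $\hat\sigma_S\le K\hat\sigma_{LMS}\le KM's$. Lemma A.2 now gives the first assertion.

5. *Studentization.* Let $\Omega_n=\mathsf Ex_ix_i'\xi_i^2$. For a small fixed $\delta_1>0$, (B.1) gives $\mathsf P(\delta_1\le|e|\le c^\circ)\ge\lambda'$. Combine this with (B.6) and $|\xi_i-e_i1_{(i\in T)}|\le\eta_n|x_i|$. The eigenvalues of $\Omega_n$ then lie in $[1/C,Cc^2]$.

By Chebyshev's inequality and item 3, the sample versions of $\Sigma_n$ and $\Omega_n$ based on $T$ have errors $O_{\mathsf P}(\eta_n)$. By (A.5), replacing $T$ by $S$ changes them by at most

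$$
C\max_i|x_i|^2(dc^4+\|\Delta\|)=O_{\mathsf P}(\eta_n),
$$

uniformly in $S$, where $\Delta$ is as in Lemma A.2. Since $\mathsf E|x_i\xi_i|^3\le Cc^3$, Lyapunov's theorem gives $t_T^*\to\mathsf N(0,1)$. Conclusion (c) of Lemma A.2 then gives $\max_S|t_S^*-t_T^*|=o_{\mathsf P}(1)$. □

## C Proof of the Sharpness and Normality Test Results

### C.1 Proof of Theorem 3.3

1. *The design.* Choose $q>2$ with $\kappa(q-1)<1/2$, and put $\vartheta=n^{-\kappa q}$. Let the $z_i$ be i.i.d. and symmetric, with $|z_i|=n^\kappa$ with probability $\vartheta$ and $|z_i|=1$ otherwise.

Then $\mathsf E|z_i|^q\le2$ and $n^{-1}X'X\to I_2$ in probability, which gives Assumption 2.1(i) in the required sense. For one of the two signs of $z_i$, we have $|\theta_1+\theta_2z_i|\ge|\theta_1|+|\theta_2|$. This gives part (ii) for any $\pi>1/2$. Since $n\vartheta\to\infty$, $\ell_n$ has exact order $n^\kappa$. Sufficiency in (a) follows from Theorem 3.1.

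2. *The error law.* As $\mathcal A(d)$ increases with $d$, we may reduce $d$. For necessity in (a), pass to a subsequence and take $\tau_n$ to be a positive constant. For (b), take $\tau_n\to\infty$ with $\tau_n\le(\log n)^{1/4}$. In either case $d=n^{-1/2-\kappa+o(1)}$.

Put $p=1-\Phi(c)$ and $\bar c=\mathsf E(Z\mid Z>c)$. Given $Z>c$, the variable $c(Z-c)$ converges, with all its moments, to a standard exponential variable. Hence

$$
\bar c-c\sim1/c,\qquad2p\,\mathsf{Var}(Z\mid Z>c)\sim d/2. \tag{C.1}
$$

Let $\mathsf F_n$ be proportional to the normal measure on $[-c,c]$ plus atoms of mass $2p/\vartheta$ at each of $\pm\bar c$. Define

$$
S=\{i:|\varepsilon_i|\le c\}\cup\{i:(z_i,\varepsilon_i)=\pm(n^\kappa,\bar c)\}.
$$

Since $p/\vartheta\to0$, we have $h/n\to1$ in probability. Given $S$, the retained pairs are i.i.d. and can be represented as

$$
(z_i,\varepsilon_i)=\begin{cases}(z_i^*,\xi_i)&\text{if }|\xi_i|\le c,\\ \operatorname{sign}(\xi_i)\,(n^\kappa,\bar c)&\text{otherwise.}\end{cases} \tag{C.2}
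$$

Here $\xi_i$ is standard normal, and $z_i^*$ is an independent draw from the regressor law.

3. *The $t$-statistic.* Let $\hat\mu$ and $\hat b$ be the estimation errors of intercept and slope on $S$. The retained means of $z_i$ and $\varepsilon_i$ are $O_{\mathsf P}(n^{-1/2})$, and the retained mean of $z_i^2$ tends to one. The difference $z_i\varepsilon_i-z_i^*\xi_i$ has mean $2pn^\kappa\bar c$ and variance $O(pn^{2\kappa}c^2)=o(1)$. By (A.1),

$$
2n^{1/2+\kappa}p\bar c\sim\tfrac12(1+2\kappa)^{3/2}\tau_n .
$$

Therefore $\hat\mu$ and $\hat\sigma_S-1$ are $O_{\mathsf P}(n^{-1/2})$, while both $n^{1/2}\hat b$ and $t_S$ equal

$$
h^{-1/2}\sum_Sz_i^*\xi_i+\tfrac12(1+2\kappa)^{3/2}\tau_n+o_{\mathsf P}(\tau_n). \tag{C.3}
$$

The first term is asymptotically standard normal.

4. *Admissibility.* Over $S$, the root mean square of $r_i^S-\varepsilon_i$ is $O_{\mathsf P}(n^{-1/2}\log n)=o_{\mathsf P}(d^{1/2})$. By (C.1) and $np\to\infty$, the mean square of $\varepsilon_i-\xi_i$ is $\{1/2+o_{\mathsf P}(1)\}d$. The triangle inequality and (3.2) give $D_S\le\{1/2+o_{\mathsf P}(1)\}d$.

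All deleted errors equal $\pm\bar c$, and all fitted errors are $O_{\mathsf P}(n^{\kappa-1/2}\log n)$ uniformly. By (C.1), the deleted standardized residuals exceed $c$ in absolute value with probability tending to one. So $\mathsf P\{S\in\mathcal A(d)\}\to1$.

For constant $\tau_n$, (C.3) has a normal limit with unit variance and non-zero mean. The limiting rejection probability exceeds $\alpha$, which proves (a).

5. *Self-consistency.* If $\tau_n\to\infty$, then $t_S\to\infty$, and $\hat b>|\hat\mu|$ with probability tending to one. Retained atoms have absolute residual at most $\bar c-n^\kappa\hat b+|\hat\mu|$. For large $n$, deleted atoms satisfy $z_i\operatorname{sign}(\varepsilon_i)\le n^\kappa-2$. Their absolute residuals are thus at least $\bar c-(n^\kappa-2)\hat b-|\hat\mu|$, which is larger. All other absolute residuals are at most $c+o_{\mathsf P}(1/c)$. This proves (b). □

### C.2 Proof of Theorem 4.1

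Let $\rho\in\mathbb R^h$ be the ordered retained residuals, scaled to unit Euclidean length. Then $W=(a_h'\rho)^2$ for a fixed unit vector $a_h$. By (4.1), the critical value is $1-\delta_h$ with $\delta_h=O(h^{-1}\log\log h)$. If the test is passed, $\rho$ is within $(2\delta_h)^{1/2}$ of $a_h$ or $-a_h$.

A normal sample passes with a fixed positive probability. By (3.2), there is therefore a passing sample whose standardized empirical law is within squared distance $Ch^{-1}\log\log h$ of $\Phi$. Let $\rho^\circ$ be its ordered, centred unit vector.

Two ordered, centred vectors have a non-negative inner product. So, for large $h$, $\rho$ and $\rho^\circ$ are close to the same one of $\pm a_h$, and $|\rho-\rho^\circ|^2\le8\delta_h$. The left side is the squared Wasserstein distance between the two standardized empirical laws. The triangle inequality gives $D_S\le Cn^{-1}\log\log n$, and Example 1 completes the proof. □

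### C.3 Proof of Theorem 4.2

Use the construction of §C.1 with $\kappa=0$ and $\tau_n=(\log n)^{1/4}$. Then $c^2\sim\log n$ and $p=o(n^{-1/2})$. Only the coupling remains to be proved. Let $\bar\xi$ and $s^2$ be the sample mean and variance of the $\xi_i$ in (C.2), and put $u_i=(\xi_i-\bar\xi)/s$.

1. *Moments.* For odd $j$, $\mathsf E(\varepsilon_i^j-\xi_i^j)=0$. For $j=2,4$, expand $\xi_i^j$ around $\pm\bar c$ in the two tails. The linear term has mean zero, and the conditional central moment of order $l$ is $O(c^{-l})$. Hence $\mathsf E(\varepsilon_i^j-\xi_i^j)=O(p)$. For all $j\le4$, the variance of this difference is $O(pc^8)=o(1)$.

Also $\hat b=O_{\mathsf P}(n^{-1/2}\log n)$ and $h^{-1}\sum_Sz_i\varepsilon_i^{j-1}=O_{\mathsf P}(n^{-1/2}+pc^3)$. The first four sample moments of $\varepsilon_i-z_i\hat b$ thus differ from those of $\xi_i$ by $o_{\mathsf P}(n^{-1/2})$. This proves the claim for the Jarque–Bera statistic. It also shows that $\hat\mu-\bar\xi$ and $\hat\sigma_S-s$ are $o_{\mathsf P}(n^{-1/2})$.

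2. *The centre.* Let $\Gamma(t)$ be the difference between the empirical distribution functions of the retained $r_i^S$ and the $u_i$. Put $\delta=n^{-1/3}$. With probability tending to one, for all $|t|\le c-\delta$,

$$
1_{(r_i^S\le t)}=1_{(\xi_i\le\hat\mu+\hat\sigma_St+z_i^*\hat b)} .
$$

Within each group $z_i^*=\pm1$, the empirical measure of the $\xi_i$ differs from the normal measure by $O_{\mathsf P}(n^{-2/3}\log n)$, uniformly over intervals of length at most $\delta$. This follows from Bernstein's inequality on a quantile grid. The sample mean of the $z_i^*$ is $O_{\mathsf P}(n^{-1/2})$. A Taylor expansion and item 1 therefore give

$$
|\Gamma(t)|\le\varphi(t)(1+|t|)\,o_{\mathsf P}(n^{-1/2})+O_{\mathsf P}(n^{-2/3}\log n)
$$

uniformly on this range.

3. *The tails.* By symmetry, consider $t>c-\delta$. With probability tending to one, both empirical upper tails vanish beyond $4c$, and both are bounded by $H(t)=h^{-1}\#\{i:\xi_i>t-2/c\}$. For $t\le4c$, we have $1-\Phi(t-2/c)\le C\{1-\Phi(t)\}$. Hence $H(c-\delta)=O_{\mathsf P}(p)$ and, conditionally on $S$,

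$$
\mathsf E\,h\int_{c-\delta}^{4c}\frac{H^2\,d\Phi}{\Phi(1-\Phi)}\le C(hp^2+p)\to0 .
$$

4. *Conclusion.* Since $\int_{-c}^cd\Phi/\{\Phi(1-\Phi)\}=O(\log n)$, items 2 and 3 give

$$
h^{1/2}\sup_t|\Gamma(t)|=o_{\mathsf P}(1),\qquad h\int\frac{\Gamma^2\,d\Phi}{\Phi(1-\Phi)}=o_{\mathsf P}(1).
$$

The three distribution function statistics of the normal sample are $O_{\mathsf P}(1)$. The triangle inequality in the corresponding norms completes the proof. □

### C.4 Proof of Theorem 4.3

1. *Construction.* Put $\delta=n^{-2/5}$ and let the $\xi_i$ be i.i.d. standard normal. Set $\varepsilon_i=c_0\operatorname{sign}(\xi_i)$ if $\big||\xi_i|-c_0\big|\le\delta$, and $\varepsilon_i=\xi_i$ otherwise. Take

$$
S=\{i:|\varepsilon_i|<c_0\}\cup\{i:\varepsilon_i=c_0z_i\}.
$$

Half of each atom is retained. For $0\le j\le4$, it follows that

$$
\mathsf E\varepsilon_i^j1_{(i\in S)}=\tau_j^0+O(\delta^2),\qquad\mathsf Ez_i\varepsilon_i^j1_{(i\in S)}=O(\delta).
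$$

In particular, $\mathsf Ez_i1_{(i\in S)}=0$ and $\mathsf Ez_i\varepsilon_i1_{(i\in S)}=2c_0\varphi(c_0)\delta+O(\delta^2)$.

2. *Estimators.* The intercept error is $O_{\mathsf P}(n^{-1/2})$. The slope error is $\hat b=\rho\delta+O_{\mathsf P}(n^{-1/2})$, where

$$
\rho=2c_0\varphi(c_0)/\tau_0^0=1-\tau_2^0/\tau_0^0\in(0,1).
$$

The first four retained moments of $\varepsilon_i-z_i\hat b$ differ from those of $\varepsilon_i$ by $O_{\mathsf P}(\delta^2)=o_{\mathsf P}(n^{-1/2})$. The central limit theorem and the delta method give a centred normal limit for $M_n$, and $\tilde\sigma_S=1+O_{\mathsf P}(n^{-1/2})$. Hence $t_S$ diverges at rate $n^{1/10}$.

3. *The fixed point.* Put $\rho_0=\min(\rho,1-\rho)$. Up to a uniform error $O_{\mathsf P}(n^{-1/2})$, retained absolute residuals are at most $c_0-\rho_0\delta$, and deleted ones are at least $c_0+\rho_0\delta$. The cut-off $c_0\tilde\sigma_S$ separates them with probability tending to one. □
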